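\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{mathrsfs}
\usepackage{cite}
\usepackage{amsmath, amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\X{\mathscr{X}}
\newcommand\W{\mathbb{W}}
\newcommand\Mb{\mathbf{M}}
\newcommand\Ib{\mathbf{I}}
\newcommand\bb{\mathbf{b}}
\newcommand\bh{\widehat{\mathbf{b}}}
\newcommand\Ph{\widehat{\Phi}}
\newcommand\Rc{\mathcal{R}_{\mathrm{ctr}}}
\newcommand\diam{\operatorname{diam}}
\newcommand\supp{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Sharp Wasserstein Bounds for Learned Perron--Frobenius Operators
from Averaged Contraction Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

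\begin{abstract}
This paper studies the accuracy of a learned Perron--Frobenius (PF) operator whose contraction certificate holds only on average. Ibrahim, Taheri, Chung, and Hadaegh bound the 2-Wasserstein error of such an operator through the suprema of the contraction residual and of the velocity error. We replace both suprema by averages. In state dimension $n\ge2$, the mean-square velocity error and a $p$th moment of the positive part of the residual, with $p>n$, give an explicit error bound. It requires a metric with Ricci curvature bounded below, a geodesically convex state space, and a sampling density that locally dominates the data. On unbounded state spaces the distance is truncated. For $n\ge3$, a compact state space, and data densities bounded above and below, we bound the untruncated error by a constant times $E+(\eta/\log(e+\eta^\gamma/E))^\gamma$. Here $E$ bounds the input and velocity errors, $\eta$ bounds the averaged residual, and $\gamma=p(n+2)/(2n)$. Examples on the cube attain this rate, including the logarithm. For every $p\le n$, both averages can be arbitrarily small while the error stays bounded away from zero. In particular, the mean-square contraction loss and the mean-square velocity error together give no certificate in any dimension $n\ge2$.
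\end{abstract}

Fault diagnosis for spacecraft and other safety-critical systems depends on predicting how each candidate fault will move the state distribution. Ibrahim, Taheri, Chung, and Hadaegh~\cite{source} make these predictions with learned fault-indexed Perron--Frobenius (PF) operators, which they train together with a contraction metric~\cite{lohmiller}. Their main error bound~\cite[Thm.~5]{source} compares the learned operator $\widehat{\mathscr P}$ with the exact operator $\mathscr P$:
\begin{equation}
\label{eq:source}
\W_2(\widehat{\mathscr P}\mu_0,\mathscr P\rho_0)
\le \kappa e^{\tilde\alpha}\W_2(\mu_0,\rho_0)
+\kappa\overline d\!\int_0^1\! e^{\tilde\alpha(1-t)}dt .
\end{equation}
Here $\tilde\alpha=\alpha+\varepsilon_{\mathrm{ctr}}/(2\underline m)$, where $\alpha$ is the trained rate, and $\kappa$ and $\underline m$ are constants of the metric. The numbers $\overline d$ and $\varepsilon_{\mathrm{ctr}}$ are the suprema, over the whole state space, of the velocity error and of the positive part of the contraction residual. Training minimizes averages and controls neither supremum.

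It is known how to remove $\overline d$. The mean-square velocity error suffices if the learned field satisfies a uniform Lipschitz bound~\cite{benton} or a uniform one-sided Lipschitz bound~\cite[Thm.~D.44]{fukumizu}, \cite[Prop.~3.4]{compact}. The supremum of the residual is harder to remove. Baheri~\cite{baheri} averages the rate of a globally contracting field along a transported coupling. Kim, Ibrahim, and Chung~\cite{kim} give an integrated contraction condition, which is imposed on all admissible curves in an invariant set of measures. Neither quantity is an average under a fixed training distribution. Boffi et al.~\cite{boffi} use Lipschitz constants to convert a small probability of violation into contraction on part of the state space.

Averaged derivative bounds are standard in the theory of Sobolev flows. The logarithmic stability estimates of Crippa and De Lellis~\cite{cdl} and Seis~\cite{seis}, adapted to probability flows by Cont~\cite{cont}, use an $L^p$ norm of the full Jacobian together with control of both densities. For $p>n$, Caravenna and Crippa~\cite{cc} prove almost-everywhere uniqueness of trajectories by comparing a regular flow with arbitrary trajectories. Bru\`e, Colombo, and De Lellis~\cite{bcd} show that this uniqueness fails for $p<n$. These are the closest precedents for our threshold. A contraction loss gives less information than they use, since it penalizes expansion only. The learned flow may compress mass arbitrarily fast, and it may compress it into the very region where the certificate fails.

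In this work, we do not follow a fixed coupling of exact and learned trajectories. We couple the two laws optimally at every instant, for a truncated quadratic cost. The geodesics of an optimal coupling can concentrate only near their learned endpoints, and an $L^p$ residual with $p>n$ is integrable against this concentration. The concentration estimate is Santambrogio's argument for transport densities~\cite{santambrogio}, and the use of displacement interpolation in stability proofs goes back to Loeper~\cite{loeper}. The paper has three contributions. First, under Assumptions~\ref{as:geometry} and~\ref{as:sampling} on the metric and the sampling density, Theorem~\ref{thm:main} gives an explicit form of~\eqref{eq:source} with the trained rate $\alpha$ and with neither supremum. The distance is truncated when the state space is unbounded. Second, for $n\ge3$ and densities bounded above and below on a compact state space, Theorems~\ref{thm:rate} and~\ref{thm:lower} give an error rate that is optimal up to constants. The error tends to zero with the input and velocity errors even if the averaged residual is merely bounded. The main tool is a packing estimate for optimal couplings at different truncation scales. Third, Theorem~\ref{thm:threshold} shows that the condition $p>n$ is necessary.

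\section{Preliminaries}
We fix a fault profile and a physical time interval and omit them from the notation. As in~\cite{source}, the operators are terminal maps of flows in an auxiliary time $\tau\in[0,1]$. Let $n\ge2$, and let $\X\subseteq\R^n$ be closed and convex with nonempty interior. We write $\mathcal P_2(\X)$ for the probability measures on $\X$ with finite second moment and $\Pi(\rho,\mu)$ for the set of couplings. A density is identified with its measure.

The exact dynamics consist of a Borel field $\bb_\tau$ and densities $\rho_\tau$, with $\rho_0\in\mathcal P_2(\X)$ and $\mathscr P\rho_0=\rho_1$. We assume that $\rho_\tau$ is the law of $X_\tau$ for a random absolutely continuous path in $\X$ with $\dot X_\tau=\bb_\tau(X_\tau)$. By the superposition principle~\cite[Thm.~8.2.1]{ags}, this holds for every narrowly continuous solution of $\partial_\tau\rho+\nabla\cdot(\rho\bb)=0$ supported in $\X$ with $\iint\|\bb\|^2\rho\,dx\,d\tau<\infty$.

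The learned field $\bh$ is $C^1$ on $\R^n\times[0,1]$, and its flow $\Ph_{\tau,\tau'}$ maps $\X$ into $\X$ for $\tau\le\tau'$. Its input $\mu_0\in\mathcal P_2(\X)$ is arbitrary and may be a particle approximation. Set $\mu_\tau:=(\Ph_{0,\tau})_\#\mu_0$, so that $\widehat{\mathscr P}\mu_0=\mu_1$.

The certificate consists of a rate $\alpha\in\R$ and a smooth metric with $\underline m\Ib\preceq\Mb(x,\tau)\preceq\overline m\Ib$ on $\R^n\times[0,1]$, where $\underline m>0$. Let $\kappa:=\sqrt{\overline m/\underline m}$, and let $d_\tau$ be the Riemannian distance of $\Mb(\cdot,\tau)$. The contraction residual is
\[
\Rc:=\dot\Mb+(D\bh)^\top\Mb+\Mb D\bh-2\alpha\Mb,
\]
where $\dot\Mb=\partial_\tau\Mb+(\bh\cdot\nabla)\Mb$. Let $[\cdot]_+$ denote the positive part of a symmetric matrix. We assume that $\varepsilon_{\mathrm{ctr}}:=\sup_{\X\times[0,1]}\|[\Rc]_+\|_F$ is finite. This is automatic for compact $\X$, and the value of $\varepsilon_{\mathrm{ctr}}$ enters none of our theorems.

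\begin{definition}[Averaged residuals]
The violation $v(x,\tau)$ is the smallest number $v\ge0$ such that $\Rc\preceq2v\Mb$ at $(x,\tau)$. Let $q_\tau$ be the density on $\X$ from which the contraction loss is sampled, and define
\[
\varepsilon(\tau):=\|\bb_\tau-\bh_\tau\|_{L^2(\rho_\tau)},\qquad
\eta_p(\tau):=\|v(\cdot,\tau)\|_{L^p(q_\tau)} .
\]
We assume $\int_0^1\varepsilon<\infty$. The contraction loss of order $p$ is
\[
\mathcal L_{\mathrm{ctr},p}:=\int_0^1\!\!\int_\X\|[\Rc]_+\|_F^p\,q_\tau\,dx\,d\tau .
\]
\end{definition}

For a stochastic interpolant, $\varepsilon(\tau)^2$ is the excess flow-matching risk of $\bh_\tau$. The contraction loss of~\cite{source} has order $2$. The violation is continuous and satisfies $v\le\|[\Rc]_+\|_F/(2\underline m)$. Hence it is bounded on $\X\times[0,1]$, and
\begin{equation}
\label{eq:loss}
\int_0^1\eta_p(\tau)\,d\tau\le\frac{\mathcal L_{\mathrm{ctr},p}^{1/p}}{2\underline m}.
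\end{equation}

\begin{definition}[Truncated 2-Wasserstein metric]
For $r>0$,
\[
\W_{2,r}(\rho,\mu)^2:=\min_{\pi\in\Pi(\rho,\mu)}\int\min\{\|x-y\|^2,r^2\}\,d\pi .
\]
Thus $\W_{2,r}\le\W_2$, with equality if $r\ge\diam\X$.
\end{definition}

\begin{assumption}[Geometry]
\label{as:geometry}
There is $K\ge0$ such that, for every $\tau$, the Ricci curvature of $\Mb(\cdot,\tau)$ is at least $-(n-1)K^2$. Minimizing geodesics between points of $\X$ stay in $\X$.
\end{assumption}

\begin{assumption}[Sampling]
\label{as:sampling}
There are $H,r_0>0$ such that $\rho_\tau(x)\le Hq_\tau(z)$ for all $\tau$ and all $x,z\in\X$ with $\|x-z\|\le r_0$.
\end{assumption}

Assumption~\ref{as:geometry} holds with $K=0$ if $\Mb$ does not depend on $x$. It also holds if $\X=\R^n$ and $\Mb$ has bounded first and second derivatives. Assumption~\ref{as:sampling} holds with $q=\rho$ if $\log\rho_\tau$ is uniformly Lipschitz, and with uniform $q$ if $\X$ is compact and $\rho$ is bounded. If the $\rho_\tau$ are bounded by a fixed multiple of a Gaussian on $\R^n$, it holds with $q$ the Gaussian of twice the covariance. With $S(t):=\sinh(t)/t$ and $S(0):=1$, set
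\[
\Gamma:=H\kappa^n S\bigl(K\sqrt{\overline m}\,r_0\bigr)^{n-1}.
\]

Along a learned trajectory, a virtual displacement $\xi$ satisfies
\begin{equation}
\label{eq:virtual}
\tfrac{d}{d\tau}\,\xi^\top\Mb\xi\le2(\alpha+v)\,\xi^\top\Mb\xi .
\end{equation}
In particular, $\Ph_{0,\tau}$ is Lipschitz on $\X$. Both sides of our upper bounds are therefore continuous in $\mu_0$ with respect to $\W_2$. In the lemmas and in the proofs of the upper bounds, we may and do assume that $\mu_0$ is absolutely continuous. Then so is every $\mu_\tau$.

\subsection{Residuals Along Optimal Couplings}
Fix $\tau$ and omit it from the notation. For a scale $\delta>0$, let
\begin{equation}
\label{eq:U}
U:=\min_{\pi\in\Pi(\rho,\mu)}\int\min\{d(x,y)^2/\delta^2,1\}\,d\pi .
\end{equation}
This is a partial transport problem in the sense of Caffarelli and McCann~\cite{cm}. The \emph{active part} $\sigma$ of a minimizer $\pi$ is its restriction to $\{d<\delta\}$. Let $z_s(x,y)$, $s\in[0,1]$, be the constant-speed minimizing geodesic from $x$ to $y$, and write $\langle g\rangle(x,y):=\int_0^1g(z_s(x,y))\,ds$. Define
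\[
V:=\int\frac{d^2}{\delta^2}\,d\sigma\le U,\qquad
F:=\int\frac{d^2}{\delta^2}\langle v\rangle\,d\sigma .
\]

We use the following consequence of the Jacobian inequality and the volume comparison of Cordero-Erausquin, McCann, and Schmuckenschl\"ager~\cite{cms}. Consider a complete $n$-manifold with Ricci curvature at least $-(n-1)K^2$, and a $d^2$-optimal plan between compactly supported absolutely continuous measures. Almost every pair is joined by a unique minimizing geodesic. For $s<1$, the image of the plan under $z_s$ has a density $f_s$ with respect to Riemannian volume, and for almost every pair
\begin{equation}
\label{eq:cms}
f_s(z_s(x,y))\le(1-s)^{-n}S(Kd(x,y))^{n-1}f_0(x).
\end{equation}

\begin{lemma}[Averaging along geodesics]
\label{lem:spread}
Let Assumptions~\ref{as:geometry} and~\ref{as:sampling} hold, and let $n<p<\infty$. Suppose that $\delta\le\sqrt{\underline m}\,r_0$ or $\diam\X\le r_0$. Then $z_s$ is uniquely defined $\sigma$-a.e., and for all Borel $g\ge0$ and $0\le\omega\le1$,
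\begin{equation}
\label{eq:spread}
\int\omega\,\langle g\rangle\,d\sigma\le
\frac{p\,\Gamma^{1/p}}{p-n}\|g\|_{L^p(q)}\Bigl(\int\omega\,d\sigma\Bigr)^{1-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
The plan $\sigma$ is $d^2$-optimal between its own marginals, since substituting a better plan for it would lower the cost of $\pi$ in~\eqref{eq:U}. The same holds for its restriction to any compact set. Thus~\eqref{eq:cms} applies to each such restriction, with $f_0\le\rho/\sqrt{\det\Mb}$.

Under either hypothesis, active pairs satisfy $\|x-z_s\|\le r_0$ and $d(x,y)\le\sqrt{\overline m}\,r_0$. Moreover, $\det\Mb(z_s)/\det\Mb(x)\le\kappa^{2n}$. By Assumption~\ref{as:sampling}, the Lebesgue density $f_s\sqrt{\det\Mb}$ is at most $\Gamma(1-s)^{-n}q$. Monotone convergence gives
\[
(z_s)_\#\sigma\le\Gamma(1-s)^{-n}q .
\]
H\"older's inequality and $\omega^{p/(p-1)}\le\omega$ now yield
\[
\int\omega\,g(z_s)\,d\sigma\le
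\frac{\Gamma^{1/p}\|g\|_{L^p(q)}}{(1-s)^{n/p}}\Bigl(\int\omega\,d\sigma\Bigr)^{1-1/p}.
\]
Integrate in $s$, using $\int_0^1(1-s)^{-n/p}ds=p/(p-n)$.
\end{proof}

\subsection{Evolution of the Truncated Cost}
Call a function $y$ \emph{upper absolutely continuous} if there is an integrable $g$ with $y(\tau')-y(\tau)\le\int_\tau^{\tau'}g$ for all $\tau<\tau'$. Then $y-\int g$ is nonincreasing. Hence $y$ is differentiable almost everywhere and $y(\tau')-y(\tau)\le\int_\tau^{\tau'}\dot y$. The property is preserved by sums and by composition with nondecreasing Lipschitz functions.

\begin{lemma}[Differential inequality]
\label{lem:evolution}
Let Assumption~\ref{as:geometry} hold, and let $\delta(\tau)=\delta(0)\exp\int_0^\tau a$ with $a$ integrable. Let $U(\tau)$ be~\eqref{eq:U} at time $\tau$ and scale $\delta(\tau)$. Then $u:=\sqrt U$ and $U$ are upper absolutely continuous. For almost every $\tau$ and every minimizer at that time,
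\begin{equation}
\label{eq:evolution}
\tfrac12\dot U\le(\alpha-a)V+F+\frac{\sqrt{\overline m}\,\varepsilon}{\delta}\,u .
\end{equation}
\end{lemma}

\begin{proof}
Let $D_\tau$ be the 2-Wasserstein distance for the metric $\min\{d_\tau/\delta(\tau),1\}$, so that $u(\tau)=D_\tau(\rho_\tau,\mu_\tau)$. Put $\tau'=\tau+h$ with $h>0$, $\Ph=\Ph_{\tau,\tau'}$, and $L=|\alpha|+\sup v$. The triangle inequality gives $u(\tau')\le T_1+T_2$, where
\[
T_1=D_{\tau'}(\rho_{\tau'},\Ph_\#\rho_\tau),\qquad
T_2=D_{\tau'}(\Ph_\#\rho_\tau,\Ph_\#\mu_\tau).
\]
The curve $t\mapsto\Ph_{t,\tau'}(X_t)$ joins $\Ph(X_\tau)$ to $X_{\tau'}$. Its velocity is $D\Ph_{t,\tau'}(X_t)(\bb_t-\bh_t)(X_t)$. By~\eqref{eq:virtual} and Minkowski's inequality,
\begin{equation}
\label{eq:T1}
T_1\le\frac{\sqrt{\overline m}\,e^{Lh}}{\delta(\tau')}\int_\tau^{\tau'}\varepsilon(t)\,dt .
\end{equation}
Next, transport a minimizing geodesic from $x$ to $y$ by the learned flow. By~\eqref{eq:virtual},
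\begin{multline}
\label{eq:length}
\frac{d_{\tau'}(\Ph x,\Ph y)}{\delta(\tau')}\le\frac{d_\tau(x,y)}{\delta(\tau)}\\
\times\int_0^1\!\exp\Bigl(\int_\tau^{\tau'}\!\!\bigl[\alpha-a(t)+v(\Ph_{\tau,t}z_s,t)\bigr]dt\Bigr)ds .
\end{multline}
Hence $T_2\le u(\tau)\exp\int_\tau^{\tau'}(L+|a|)$. Since $u\le1$, this and~\eqref{eq:T1} prove upper absolute continuity.

Now let $\tau$ be a differentiability point of $u$ and a Lebesgue point of $a$ and $\varepsilon$. Bound $T_2$ by pushing a minimizer $\pi$ forward under $\Ph\times\Ph$. The cost of an inactive pair equals $1$ and cannot increase. For active pairs we use~\eqref{eq:length}. As $v$ is bounded and continuous, dominated convergence gives
\[
T_2^2\le U(\tau)+2h\bigl[(\alpha-a(\tau))V+F\bigr]+o(h).
\]
Substituting this and~\eqref{eq:T1} into $U(\tau')\le(T_1+T_2)^2$ proves~\eqref{eq:evolution}.
\end{proof}

\section{Contractive Operator Learning with Averaged Losses}
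With a perfect certificate, the error at time $\tau$ would be at most
\[
E_\tau:=\kappa e^{\alpha\tau}\W_2(\mu_0,\rho_0)+\kappa\int_0^\tau e^{\alpha(\tau-t)}\varepsilon(t)\,dt .
\]
The next theorem measures how much an imperfect certificate adds to this quantity.

\begin{theorem}[Averaged Wasserstein bound]
\label{thm:main}
Let Assumptions~\ref{as:geometry} and~\ref{as:sampling} hold, let $n<p<\infty$, and let $0<r\le r_0e^{\min\{\alpha,0\}}$. For every $\tau\in[0,1]$,
\begin{equation}
\label{eq:main}
\W_{2,r}(\mu_\tau,\rho_\tau)\le
\Bigl[E_\tau^{2/p}+\frac{2(\Gamma r^2)^{1/p}}{p-n}\int_0^\tau\!\eta_p\,dt\Bigr]^{p/2}.
\end{equation}
In particular,
\begin{equation}
\label{eq:operator}
\W_{2,r}(\widehat{\mathscr P}\mu_0,\mathscr P\rho_0)\le
\Bigl[E_1^{2/p}+\frac{(\Gamma r^2\mathcal L_{\mathrm{ctr},p})^{1/p}}{(p-n)\,\underline m}\Bigr]^{p/2}.
\end{equation}
If $\diam\X\le r_0$, both bounds also hold with $r=\diam\X$, in which case their left sides are $\W_2$ distances.
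\end{theorem}

\begin{proof}
Fix $\tau$, and take $\delta(t)=\sqrt{\underline m}\,re^{\alpha(t-\tau)}$ on $[0,\tau]$. Then $a=\alpha$, and Lemma~\ref{lem:spread} applies at every $t\le\tau$. With $g=v$ and $\omega=d^2/\delta^2$, it gives $F\le A\eta_pU^{1-1/p}$, where $A:=p\Gamma^{1/p}/(p-n)$. Set $f:=\sqrt{\overline m}\,\varepsilon/\delta$. By Lemma~\ref{lem:evolution},
\[
\dot u\le f+A\eta_pu^{1-2/p}\quad\text{a.e.}
\]
This includes the set $\{u=0\}$, on which $\dot u=0$ almost everywhere.

For $\theta>0$, let $y(t):=\theta+u(t)+\int_t^\tau f$. Since $p>2$ and $y\ge u$, we have $\dot y\le A\eta_py^{1-2/p}$. The function $y^{2/p}$ is upper absolutely continuous because $y\ge\theta$. Therefore
\[
y(\tau)^{2/p}\le y(0)^{2/p}+\frac{2A}{p}\int_0^\tau\eta_p\,dt .
\]
The bounds on $\Mb$ give $y(0)\le\theta+E_\tau/r$ and $\W_{2,r}(\mu_\tau,\rho_\tau)\le ru(\tau)$. Letting $\theta\to0$ proves~\eqref{eq:main}, and~\eqref{eq:operator} follows from~\eqref{eq:loss}.
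\end{proof}

The rate $\alpha$ may be chosen after training, provided that the residual is computed at the chosen rate. For the choice $\tilde\alpha$, the loss vanishes and the right side of~\eqref{eq:operator} is at most that of~\eqref{eq:source}. For smaller rates, a rare violation is charged according to its probability. If only the loss of order $2$ is available, one may insert $\mathcal L_{\mathrm{ctr},p}\le\varepsilon_{\mathrm{ctr}}^{p-2}\mathcal L_{\mathrm{ctr},2}$ into~\eqref{eq:operator}. The supremum then enters polynomially, whereas it enters~\eqref{eq:source} exponentially.

\section{The Sharp Error Rate}
The bound~\eqref{eq:main} does not vanish as $E_\tau\to0$. We now remove this floor for nondegenerate data.

\begin{assumption}[Nondegenerate data]
\label{as:nondegenerate}
The set $\X$ is compact, $0<\underline\rho\le\rho_\tau\le\overline\rho$ on $\X$ for all $\tau$, and $q_\tau=\rho_\tau$.
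\end{assumption}

Throughout this section, Assumptions~\ref{as:geometry} and~\ref{as:nondegenerate} hold and $n<p<\infty$. Then Assumption~\ref{as:sampling} holds with $r_0=\diam\X$ and $H=\overline\rho/\underline\rho$. The positive constants $c,C,C_1,C_2$ depend only on $n$, $p$, $\X$, $\underline\rho$, $\overline\rho$, $\underline m$, $\overline m$, $K$, and $\alpha$.

\subsection{An Estimate Across Scales}
Fix $\tau$ and omit it. Let $\delta_k=2^k\delta_0$ for $k\ge0$. Choose a minimizer $\pi_k$ of~\eqref{eq:U} at scale $\delta_k$, and let $\sigma_k,U_k,V_k,F_k$ be the associated quantities. Applying Lemma~\ref{lem:spread} to each scale separately would charge the residual once per scale. The next lemma charges it once in total.

\begin{lemma}[Multiscale residual bound]
\label{lem:multiscale}
There is $C_1$ such that, for all $\delta_0>0$, $N\in\mathbb N$, and $\lambda>0$,
\begin{equation}
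\label{eq:multiscale}
\sum_{k=0}^NF_k\le C_1\Bigl(\lambda\sum_{k=0}^NV_k+\lambda^{1-p}\eta_p^p\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $B(x,R):=\{z\in\X:d(x,z)<R\}$ for $x\in\X$. We have $\rho(B(x,R))\le CR^n$ for all $R$. Since $\X$ is a convex body, $\rho(B(x,R))\ge cR^n$ for $R\le\sqrt{\overline m}\diam\X$. For $G\subseteq\X$, write $V_k(G):=\int_{\{x\in G\}}d^2/\delta_k^2\,d\sigma_k$.

\emph{Step 1: one displaced point forces a displaced ball.} This step adapts the idea of the $L^\infty$ transport estimate in~\cite{bjr}. Let $(x,y)\in\supp\pi_k$ have length $l=d(x,y)\in(0,\delta_k)$, and let $z$ be a geodesic midpoint. We claim that every $(x',y')\in\supp\pi_k$ with $x'\in B(z,l/10)$ has length $l'\in[l/5,\delta_k)$.

Both $d(x,x')$ and $d(x',y)$ are at most $0.6l$. Cyclical monotonicity of $\supp\pi_k$ for the truncated cost gives
\[
l^2+\min\{l'^2,\delta_k^2\}\le0.36l^2+\min\{(0.6l+l')^2,\delta_k^2\}.
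\]
This is impossible if $l'\ge\delta_k$. For $l'<\delta_k$ it implies $0.28l^2\le1.2ll'$, which proves the claim.

\emph{Step 2: reduction to cells.} For each $k\le N$ and each $\ell\in2^{\mathbb Z}$, consider the pairs in $\supp\pi_k$ with $\ell\le d(x,y)<\min\{2\ell,\delta_k\}$. Choose a maximal $\ell$-separated set of their first coordinates. Each chosen point $x_Q$ defines a \emph{cell} $Q$ of level $k$ and size $\ell_Q=\ell$. Its ball, weight, and average are
\begin{gather*}
B_Q:=B(x_Q,3\ell),\qquad w_Q:=\ell^{n+2}/\delta_k^2,\\
a_Q:=\Bigl(\ell^{-n}\int_{B_Q}v^p\,d\rho\Bigr)^{1/p}.
\end{gather*}
For fixed $k$ and $\ell$, a ball of radius $R\ge\ell$ contains at most $C(R/\ell)^n$ centers. In particular, the balls $B_Q$ of a given level and size have bounded overlap.

Every pair under consideration starts in some $B(x_Q,\ell)$, and its geodesic then lies in $B_Q$. The pairs starting in $B(x_Q,\ell)$ have $\sigma_k$-mass at most $C\ell^n$. Apply Lemma~\ref{lem:spread} with $\omega$ their indicator and $g=v\mathbf 1_{B_Q}$. Their contribution to $F_k$ is at most $Cw_Qa_Q$, so
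\begin{equation}
\label{eq:cells}
\sum_{k=0}^NF_k\le C\sum_Qw_Qa_Q .
\end{equation}

Apply Step 1 to a pair that defines $x_Q$. It gives a ball of radius $\ell/10$ inside $B_Q$ from which all pairs are active and have length at least $\ell/5$. Hence
\[
w_Q\le\frac{C\ell^2}{\delta_k^2}\,\sigma_k\{x\in B_Q,\ d(x,y)\ge\ell/5\}.
\]
We sum this inequality using bounded overlap and $\sum_{\ell\le5d}\ell^2\le Cd^2$. For every Borel set $G$, we obtain
\begin{equation}
\label{eq:weights}
\sum_{Q\text{ of level }k,\ B_Q\subseteq G}w_Q\le CV_k(G).
\end{equation}

\emph{Step 3: packing.} We show that every ball $B=B(x_0,R)$ satisfies
\begin{equation}
\label{eq:packing}
\sum_{B_Q\subseteq B,\ \ell_Q\le R}w_Q\le CR^n .
\end{equation}
By counting centers, the levels with $\delta_k>R$ contribute at most $C\sum_{\delta_k>R}\sum_{\ell\le R}R^n\ell^2/\delta_k^2\le CR^n$. By~\eqref{eq:weights}, it remains to prove $\sum_{\delta_k\le R}V_k(B)\le CR^n$.

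Let $g_k:=1-d^2/\delta_k^2$. Call a nonnegative measure on $\X\times\X$ \emph{admissible} if its marginals are at most $\rho$ and $\mu$. An admissible $\sigma$ can be completed to a coupling whose cost in~\eqref{eq:U} is at most $1-\int g_k\,d\sigma$. Also $U_k=1-\int g_k\,d\sigma_k$. Thus $\sigma_k$ maximizes $\int g_k\,d\sigma$ among admissible measures.

Let $\chi:\X\to[0,1]$ be $(1/R)$-Lipschitz for $d$, equal to $1$ on $B$, and zero outside $B':=B(x_0,2R)$. Put $\theta_k:=3\delta_k/R$ and
\[
\sigma':=(\chi(x)-\theta_k)_+\,\sigma_k+(1-\chi(x))\,\sigma_{k+1}.
\]
The first marginal of $\sigma'$ is at most $\rho$. For the second, let $\zeta(y):=(\chi(y)-\delta_{k+1}/R)_+$. We have $(\chi(x)-\theta_k)_+\le\zeta(y)$ when $d(x,y)<\delta_k$, and $1-\chi(x)\le1-\zeta(y)$ when $d(x,y)<\delta_{k+1}$. The second marginal is therefore at most $\zeta\mu+(1-\zeta)\mu=\mu$, and $\sigma'$ is admissible.

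Set $J_k:=\int\chi(x)g_k\,d\sigma_k\in[0,\rho(B')]$. On $\{d<\delta_k\}$ we have $g_{k+1}=g_k+\frac34d^2/\delta_k^2\in[0,1]$. Comparing $\sigma_{k+1}$ with $\sigma'$ gives
\begin{align*}
J_{k+1}&\ge\int(\chi(x)-\theta_k)_+\,g_{k+1}\,d\sigma_k\\
&\ge J_k+\tfrac34V_k(B)-\theta_k\rho(B').
\end{align*}
Since $\sum_{\delta_k\le R}\theta_k\le6$, summation gives $\frac34\sum_{\delta_k\le R}V_k(B)\le7\rho(B')\le CR^n$. This proves~\eqref{eq:packing}.

\emph{Step 4: embedding.} The rest is the standard proof of the Carleson embedding. Fix $t>0$. Go through the cells with $a_Q>t$ in order of decreasing size, and select a cell if its ball misses all balls selected so far. This is possible because the sizes are bounded and each occurs finitely often. Every cell with $a_Q>t$ then satisfies $\ell_Q\le\ell_P$ and $B_Q\subseteq B(x_P,9\ell_P)$ for some selected cell $P$. By~\eqref{eq:packing} and disjointness,
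\[
\sum_{a_Q>t}w_Q\le C\sum_P\ell_P^n\le\frac{C}{t^p}\sum_P\int_{B_P}v^p\,d\rho\le\frac{C\eta_p^p}{t^p}.
\]
By~\eqref{eq:weights}, we also have $\sum_Qw_Q\le C\sum_kV_k$. In the identity $\sum_Qw_Qa_Q=\int_0^\infty\sum_{a_Q>t}w_Q\,dt$, use the second bound for $t\le\lambda$ and the first for $t>\lambda$. Together with~\eqref{eq:cells}, this proves~\eqref{eq:multiscale}.
\end{proof}

\subsection{The Untruncated Error}
The lower bound on $\rho$ lets us transport the inactive mass cheaply.

\begin{lemma}[Removal of the truncation]
\label{lem:untruncate}
If $n\ge3$, then at every time and every scale $\delta$,
\[
\W_2(\mu,\rho)\le C\bigl(\delta U^{1/2}+U^{1/2+1/n}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\rho^a,\mu^a$ be the marginals of $\sigma$, and let $m_0\le U$ be the inactive mass. The measure $\mu':=\rho^a+(\mu-\mu^a)$ satisfies $\W_2(\mu,\mu')\le\delta\sqrt{U/\underline m}$. We may assume $m_0>0$.

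Put $h=m_0^{1/n}\le1$. Spread the mass of $\mu-\mu^a$ at each point $y$ uniformly over $\{z\in\X:\|z-y\|\le h\}$, a set of volume at least $ch^n$. This turns $\mu'$ into a density $\mu''\le C$, with $\W_2(\mu',\mu'')\le m_0^{1/2+1/n}$. The difference $g=\mu''-\rho$ has mean zero, $\|g\|_\infty\le C$, and $\|g\|_1\le2m_0$. Peyre's inequality~\cite{peyre} states that
\[
\W_2(\rho,\mu'')\le2\sup\Bigl\{\int\varphi g\,dx:\int\|\nabla\varphi\|^2d\rho\le1\Bigr\}.
\]
By $\rho\ge\underline\rho$ and the Sobolev--Poincar\'e inequality on $\X$, the right side is at most $C\|g\|_{2n/(n+2)}\le Cm_0^{1/2+1/n}$.
\end{proof}

For $E,\eta>0$, define $\gamma:=p(n+2)/(2n)$ and
\[
\Omega(E,\eta):=E+\Bigl(\frac{\eta}{\log(e+\eta^\gamma/E)}\Bigr)^{\gamma}.
\]

\begin{theorem}[Sharp Wasserstein bound]
\label{thm:rate}
Let $3\le n<p<\infty$, and let Assumptions~\ref{as:geometry} and~\ref{as:nondegenerate} hold. Suppose that $E,\eta>0$ satisfy
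\[
\W_2(\mu_0,\rho_0)+\int_0^1\varepsilon\,dt\le E,\qquad\int_0^1\eta_p\,dt\le\eta .
\]
Then
\begin{equation}
\label{eq:rate}
\sup_{\tau\in[0,1]}\W_2(\mu_\tau,\rho_\tau)\le C\,\Omega(E,\eta).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda\ge1$. Set $N=\lceil\lambda\rceil$, $\beta=(\eta/\lambda)^p$, and $\lambda_t=\lambda\eta_p(t)/\eta$. We use the moving scales
\[
\delta_k(\tau):=2^k\frac{E}{\sqrt\beta}\exp\int_0^\tau(\alpha+C_1\lambda_t)\,dt,
\]
and put $\Psi:=\sum_{k=0}^NU_k$. Since $\sum_k\delta_k^{-2}\le C\beta/E^2$ at all times, we have $\Psi(0)\le C\beta$.

Sum~\eqref{eq:evolution} over $k$, and apply Lemma~\ref{lem:multiscale} with parameter $\lambda_t$. The terms containing $\sum_kV_k$ cancel. With the Cauchy--Schwarz inequality, we obtain
\[
\dot\Psi\le2C_1(\lambda/\eta)^{1-p}\eta_p(t)+C\frac{\varepsilon(t)}{E}\sqrt{\beta\Psi}\quad\text{a.e.}
\]
This also holds at times when $\eta_p(t)=0$, because every $F_k$ then vanishes. After integration, $\Psi_*:=\sup_\tau\Psi(\tau)\le N+1$ satisfies
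\[
\Psi_*\le C\beta+2C_1\lambda\beta+C\sqrt{\beta\Psi_*}.
\]
Hence $\Psi_*\le C\lambda\beta$. The sequence $U_k$ is nonincreasing in $k$, so $U_N\le\Psi_*/(N+1)\le C\beta$. Moreover, $\delta_N\le Ce^{C_2\lambda}E/\sqrt\beta$ with $C_2=C_1+\log2$. Lemma~\ref{lem:untruncate} gives
\begin{equation}
\label{eq:tradeoff}
\W_2(\mu_\tau,\rho_\tau)\le C\bigl(e^{C_2\lambda}E+(\eta/\lambda)^\gamma\bigr).
\end{equation}
Finally, let $Z=\eta^\gamma/E$, $\Lambda=\log(e+Z)$, and $\lambda=\max\{1,\Lambda/(2C_2)\}$. Then $e^{C_2\lambda}\le C(e+Z)^{1/2}\le C(1+Z/\Lambda^\gamma)$ and $\lambda\ge c\Lambda$. Thus~\eqref{eq:tradeoff} implies~\eqref{eq:rate}.
\end{proof}

By~\eqref{eq:loss}, any positive $\eta\ge\mathcal L_{\mathrm{ctr},p}^{1/p}/(2\underline m)$ is allowed. The error is therefore $O(E)$ as soon as $\mathcal L_{\mathrm{ctr},p}\le E^{2n/(n+2)}$. If the loss is only bounded, the error is $O(|\log E|^{-\gamma})$ as $E\to0$.

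\section{Lower Bounds}
In this section $\X=[-\frac12,\frac12]^n$, $\Mb=\Ib$, and $q_\tau=\rho_\tau$. Both operators receive the same input, the uniform density $\mu_0=\rho_0=1$.

\subsection{Optimality of the Rate}
We run an exponential mixer backward in time. Alberti, Crippa, and Mazzucato~\cite[Thm.~6]{acm} provide, for $n\ge2$, a smooth divergence-free field $\mathbf u(t,x)$ and a smooth nonzero solution $\vartheta$ of $\partial_t\vartheta+\nabla\cdot(\vartheta\mathbf u)=0$ on $[0,\infty)\times\R^n$ with the following properties. At each time, both have compact support in the interior of $\X$. The field is Lipschitz uniformly in $t$. The solution is bounded, has mean zero, and satisfies $\|\vartheta(t,\cdot)\|_{\dot H^{-1}(\R^n)}\le Ce^{-c_0t}$ for some $c_0>0$. We normalize it so that $|\vartheta|\le\frac12$.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $2\le n<p<\infty$ and $\alpha=0$. There is $c=c(n,p)>0$ such that, for all $E,\eta\in(0,1]$, there are exact dynamics with $\frac12\le\rho_\tau\le\frac32$ and a smooth learned field for which $\int_0^1\varepsilon\le E$, $\sup_\tau\eta_p(\tau)\le\eta$, and
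\[
\W_2(\widehat{\mathscr P}\rho_0,\mathscr P\rho_0)\ge c\,\Omega(E,\eta).
\]
\end{theorem}

\begin{proof}
Fix $\lambda\ge0$ and $h\in(0,1]$. Choose a smooth $\zeta:[0,1]\to[0,\lambda]$ with $\zeta=\lambda$ on $[0,\frac12]$, $\zeta(1)=0$, and $|\dot\zeta|\le4\lambda$. Set
\[
\bh_\tau(x):=\dot\zeta(\tau)\,h\,\mathbf u(\zeta(\tau),x/h).
\]
This field is divergence-free and supported in $h\X$. Hence $\mu_\tau=1$ and $v\le C\lambda\mathbf 1_{h\X}$.

Let $\varphi$ be the mean-zero Neumann solution of $-\Delta\varphi=\vartheta(\lambda,\cdot)$ on $\X$. Extend $\varphi$ to $\R^n$ with comparable Dirichlet energy. The identity $\|\nabla\varphi\|_{L^2(\X)}^2=\int\vartheta(\lambda,\cdot)\varphi$ then gives $\|\nabla\varphi\|_{L^2(\X)}\le Ce^{-c_0\lambda}$. For $\tau<\frac12$, define on $\X$
\[
\rho_\tau:=1+2\tau\vartheta(\lambda,x/h),\qquad
\bb_\tau:=\frac{2h\,(\nabla\varphi)(x/h)\mathbf 1_{h\X}}{\rho_\tau}.
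\]
For $\tau\ge\frac12$, let $\rho_\tau:=1+\vartheta(\zeta(\tau),x/h)$ and $\bb_\tau:=\bh_\tau$. This pair solves the continuity equation. For some $C_0\ge1$,
\begin{equation}
\label{eq:example}
\int_0^1\varepsilon\le C_0h^{1+n/2}e^{-c_0\lambda},\qquad\eta_p(\tau)\le C_0\lambda h^{n/p}.
\end{equation}

Test $\rho_1-\mu_1$ against $\vartheta(0,x/h)$. The integral equals $h^n\|\vartheta(0,\cdot)\|_2^2$. The test function is $(C/h)$-Lipschitz and vanishes outside $h\X$. In any coupling, the pairs with an endpoint in $h\X$ have mass at most $2h^n$. The Cauchy--Schwarz inequality gives
\[
\W_2(\mu_1,\rho_1)\ge ch^{1+n/2}.
\]

We make two choices of parameters. With $\lambda=0$ and $h^{1+n/2}=E/C_0$, the constraints hold and the error is at least $cE$. Next, put $Z=\eta^\gamma/E$, and take $\lambda=C_3\log(e+Z)$ and $h^{n/p}=\eta/(C_0\lambda)$, with $C_3\ge1$. Then $h\le1$, $\eta_p\le\eta$, and $h^{1+n/2}=(\eta/(C_0\lambda))^\gamma$. By~\eqref{eq:example}, $\int_0^1\varepsilon\le C_0\eta^\gamma(e+Z)^{-c_0C_3}$, which is at most $E$ once $c_0C_3\ge1+\log C_0$. The error is at least $c(\eta/\log(e+Z))^\gamma$. The example with the larger error proves the theorem.
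\end{proof}

\subsection{Necessity of \texorpdfstring{$p>n$}{p>n}}
The next construction first gathers mass into small clusters, which the certificate does not penalize. It then moves the clusters with fields of very small support. Transport by small moving bumps also underlies Kumar's examples of nonuniqueness for Sobolev fields~\cite{kumar}.

\begin{theorem}[Failure for $p\le n$]
\label{thm:threshold}
Let $n\ge2$ and $\alpha=1$, and let the exact dynamics be $\bb=0$, $\rho_\tau=1$. There is $c_n>0$ such that, for every $\theta>0$, some smooth learned field satisfies $\sup_\tau\varepsilon(\tau)\le\theta$, $\mathcal L_{\mathrm{ctr},p}^{1/p}\le\theta$ for all $p\in[1,n]$, and
\[
\W_2(\widehat{\mathscr P}\rho_0,\mathscr P\rho_0)\ge c_n .
\]
\end{theorem}

\begin{proof}
Let $1/h$ be a large even integer. Divide $\X\cap\{x_1\le0\}$ into cubes of side $h$ with centers $x^i$. A point has zero $n$-capacity in $\R^n$ for $n\ge2$. Thus a smoothed logarithmic cutoff gives a function $0\le\chi\le1$ with compact support in $\{\|x\|<h/2\}$, equal to $1$ on $\{\|x\|\le s\}$ for some $s\in(0,h/32)$, and such that
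\[
h^{-n/2}\|\chi\|_2+2h^{-1}\|\nabla\chi\|_n\le\theta .
\]

\emph{Compression.} Choose $\omega\in C_c^\infty(0,h/2)$ with $0\le\omega\le h/8$, $\omega=h/8$ on $[s,h/4]$, and $\omega'\ge-1$. Choose $\phi\in C_c^\infty(0,\frac12)$ with $0\le\phi\le1$ and $\int\phi=\frac14$. For $\tau\le\frac12$, set
\[
\bh_\tau(x):=-\phi(\tau)\sum_i\omega(\|x-x^i\|)\frac{x-x^i}{\|x-x^i\|}.
\]
In the $i$th cube, the Jacobian is symmetric, with eigenvalues $-\phi\omega'\le1$ and $-\phi\omega/\|x-x^i\|\le0$. Hence $[\Rc]_+=0$. Also $\varepsilon\le h/8$, and no point moves farther than $h/32$. Every point that starts within $h/32$ of $x^i$ lies within $s$ of $x^i$ at time $\frac12$. These points have total mass $m_n:=32^{-n}|B_1|/2$, where $|B_1|$ is the volume of the unit ball.

\emph{Translation.} Let $\psi$ be smooth, with $\psi=0$ on $[0,\frac12]$, $\psi(1)=\frac14$, and $0\le\dot\psi\le1$. Let $\mathbf e_1$ be the first coordinate vector. For $\tau\ge\frac12$, set
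\[
\bh_\tau(x):=\dot\psi(\tau)\sum_i\chi\bigl(x-x^i-\psi(\tau)\mathbf e_1\bigr)\mathbf e_1 .
\]
There are fewer than $h^{-n}$ summands, and they have disjoint supports inside $\X$. Since $\|[\Rc]_+\|_F\le2\|D\bh\|_F$, the choice of $\chi$ gives $\varepsilon\le\theta$ on this interval and $\mathcal L_{\mathrm{ctr},n}^{1/n}\le\theta$. Jensen's inequality extends the last bound to $p\le n$.

During the translation, the compressed mass moves by exactly $\mathbf e_1/4$, and the first coordinate of no point decreases. Over both phases, the mean of $x_1$ therefore grows by at least $m_n/4-h/32$. The distance $\W_2$ dominates the difference of the means. Taking $h$ small proves the theorem with $c_n=m_n/8$.
\end{proof}

The failure persists for strictly contracting systems. After the change of variables $x\mapsto e^{-2\tau}x$, the exact field is $-2x$, and the residual at rate $\alpha=-1$ is unchanged at corresponding points. The velocity error does not increase, and the operator error is at least $e^{-2}c_n$.

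Theorem~\ref{thm:threshold} is consistent with~\eqref{eq:source}, because neither supremum is small in the example. It concerns the contraction loss and the mean-square velocity error only. The endpoint regression bound of~\cite[Thm.~4]{source} is a separate certificate and is not affected.

\section{Fault Inference}
The upper bounds turn separation of learned predictions into separation of the true densities. Following~\cite{source}, two faults $\mathbf w_i,\mathbf w_j$ are identifiable from $\rho_0$ with margin $\varepsilon_0$ if $\W_2(\mathscr P^{\mathbf w_i}\rho_0,\mathscr P^{\mathbf w_j}\rho_0)\ge\varepsilon_0$.

\begin{corollary}[Identifiability from averaged losses]
Suppose that the hypotheses of Theorem~\ref{thm:main} hold for $\mathbf w_i$ and $\mathbf w_j$ with the same $r$. Let $\Delta_i$ and $\Delta_j$ be the corresponding right sides of~\eqref{eq:operator}. If
\[
\W_{2,r}\bigl(\widehat{\mathscr P}^{\mathbf w_i}\mu_0,\widehat{\mathscr P}^{\mathbf w_j}\mu_0\bigr)\ge\varepsilon_0+\Delta_i+\Delta_j,
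\]
then the two faults are identifiable from $\rho_0$ with margin $\varepsilon_0$.
\end{corollary}

\begin{proof}
Apply the triangle inequality for $\W_{2,r}$, and use $\W_{2,r}\le\W_2$.
\end{proof}

\section{Conclusion}
This paper showed that an averaged contraction loss and the mean-square velocity error certify a learned PF operator exactly when the order of the loss exceeds the state dimension. The positive result requires a lower curvature bound, geodesic convexity, and a dominating sampling density, none of which is needed for~\eqref{eq:source}. On unbounded state spaces it controls a truncated distance. For nondegenerate data on a compact state space with $n\ge3$, we obtained the rate $\Omega(E,\eta)$ and showed that it is attained on the cube. For the 10-state spacecraft of~\cite{source}, a guarantee of this kind calls for a contraction loss of order greater than $10$. Our bounds concern population losses, and their constants depend on the dimension. Finite-sample versions and the exact rate for $n=2$ are not settled here.

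\end{document}
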